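# Minimum Weakly Sound Decision Diagrams for Arbitrary Objectives: A Classification and a Near-Linear Reduction Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The near-optimal solutions of a discrete optimization problem can be stored in a sound decision diagram, which also admits solutions that are too costly to matter. Serra and Hooker showed that repeated node mergers yield a smallest such diagram for a fixed variable ordering. Their proof requires a separable objective, and their algorithm is quadratic in the width of the diagram. We show that without separability, finding a smallest sound diagram is NP-hard. We then consider *weakly sound* diagrams, in which a spurious path must exceed the cost threshold but need not carry its true cost. For every objective on finite domains and every fixed ordering, we prove that pruning and merging in any order yield a smallest weakly sound diagram, and we describe all smallest diagrams explicitly. For separable objectives these are exactly the smallest sound diagrams. Given a weakly sound diagram with $m$ arcs, $O(m\log m)$ arithmetic operations suffice to find a smallest one that, among the smallest, has the fewest spurious solutions. The diagram for any lower tolerance can then be extracted in time nearly linear in its own size. For arbitrary real objectives, the $O(m\log m)$ bound is optimal in the algebraic computation tree model.

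**Keywords** decision diagrams · mixed integer programming · postoptimality

## 1 Introduction

A user who questions an optimization model is often interested in all solutions that come within some tolerance $\Delta$ of the optimum. A weighted decision diagram stores these solutions as paths, so that questions about them become shortest path computations. The diagram can be much smaller if it is only required to be *sound*, meaning that it may contain additional *spurious* paths whose cost is out of tolerance [9].

Serra and Hooker [18, Theorem 3] proved that a sound diagram has minimum size exactly when it has no unnecessary arcs and no node can be merged into another. Their result leaves three matters unsettled. Its proof assumes that the weight of a partial path depends only on its labels, which makes the objective separable. This excludes quadratic objectives and the extension to mixed integer programs that they propose. Moreover, the minimum diagram is not unique, and the theorem does not say what the alternatives are. Finally, their algorithm compares all pairs of nodes in a layer and handles one tolerance at a time.

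A small mixed integer program shows what changes without separability:

$$\min\ \{\,x_1+2x_2+x_3+2x_4+y \mid y\ge x_1+2x_2+x_3+2x_4-3,\ \ y\ge 0,\ \ x\in\{0,1\}^4\,\}.$$

Here $y$ is an overtime charge, and the optimal value is 0. Let $\Delta=3$. If each path must have the true cost of its solution, the middle layer needs four nodes. Now consider the diagram with one node per layer and path lengths $x_1+2x_2+x_3+2x_4$. It gives the correct cost for all ten near-optimal assignments. It understates the other costs, assigning length 6 to $(1,1,1,1)$ in place of 9, but all of these lengths still exceed 3. We call such a diagram *weakly sound*.

We prove the following for finite domains and a fixed variable ordering.

- **Classification (Theorem 1).** The Serra–Hooker criterion characterizes minimum weakly sound diagrams for *every* objective. Once weights are normalized, all minimum diagrams have the same nodes, labels and weights. They differ only in the heads of their arcs, which can be chosen independently from explicit sets. For separable objectives this contains the theorem of [18] and extends its minimality to a larger class of diagrams (Corollary 1).
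- **Need for weak soundness (Theorems 2 and 3).** Under the original definition, minimization is NP-hard even for an objective that depends on two variables. The smallest diagram can also be exponentially larger, even with one continuous variable.
- **Computation (Theorems 4 and 5).** A given weakly sound diagram with $m$ arcs can be preprocessed in $O(m\log m)$ operations. For any $\delta\in[0,\Delta]$, a minimum diagram with the fewest spurious solutions is then obtained in $O(m_\delta\log m_\delta)$ operations, where $m_\delta\le m$ is its number of arcs. For arbitrary real objectives, algebraic computation trees need $\Omega(m\log m)$ operations even to find the minimum size.

For $n$ variables, width $W$ and domain size $S_{\max}$, we have $m\le nWS_{\max}$, while the bound in [18] is $O(nW^2S_{\max})$ for one tolerance. As a function of the width, the cost of reduction therefore falls from quadratic to nearly linear, for linear objectives as well.

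Section 2 reviews related work, and Sections 3 and 4 introduce the basic concepts. Section 5 proves the classification. Section 6 examines the original definition of soundness for nonseparable objectives. Section 7 presents the algorithm, and Section 8 discusses postoptimality analysis for mixed integer programs.

## 2 Related Work

Sound diagrams are due to Hadžić and Hooker [9]. Sound reduction, its minimality theorem, and the test based on a least-cost differing suffix are due to Serra and Hooker [18]. Theirs is the strongest published minimality result for these diagrams that we know of; see [6] for a survey. Minato et al. [16] compile cost-bounded solution sets exactly, with no spurious solutions.

For exact representation, the uniqueness of reduced diagrams [3] was extended to state-dependent costs by Hooker [10]. We use his canonical weights, which correspond to weight pushing in automata [17]. Eisner [7] studies minimization over more general weight structures by comparing suffix functions up to a factor. The dominance relation of Section 4 is a comparison of this kind.

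The nearest analogue of soundness in automata theory is the *cover automaton*, which is unweighted and must be correct only on words up to a given length [5]. Cover automata can be minimized in near-linear time [13], and Jeż and Maletti [11] do so for all length bounds together. Câmpeanu and Păun [4] count the minimal cover automata obtainable by merging states. From this literature, and from [8], we take the idea of combining a state's distance from the root with a compact table of the levels at which states first differ. We build the table by comparison sorting, which accommodates real, state-dependent weights, and store it in the manner of a suffix array [15].

Choosing the most accurate of the smallest approximate automata has been studied for other notions of error. It is polynomial for hyper-minimization [14] and NP-hard for $k$-minimization [8].

## 3 Decision Diagrams with Arbitrary Objectives

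Consider the problem

$$\min\{f(x)\mid x\in S\}, \tag{P}$$

where $\emptyset\ne S\subseteq X=S_1\times\cdots\times S_n$, each $S_j$ is finite and ordered, and $f$ is any real function. By subtracting a constant, we assume that **the optimal value is 0**. Let $F(x)=f(x)$ for $x\in S$ and $F(x)=\infty$ otherwise. For $\delta\ge0$, a solution $x$ is *$\delta$-optimal* if $F(x)\le\delta$.

A *decision diagram* $D$ has node layers $U_1=\{r\},U_2,\dots,U_{n+1}=\{t\}$. An arc $a$ from $U_j$ to $U_{j+1}$ has a label $\ell(a)\in S_j$ and a real weight $w(a)$. Arcs with the same tail have different labels, and every node lies on an $r$–$t$ path. Let $w_D(x)$ be the weight of the path labeled $x$, or $\infty$ if there is none. All diagrams use the same variable ordering.

A *prefix* of layer $j$ is an assignment to $x_1,\dots,x_{j-1}$, and a *suffix* is an assignment to $x_j,\dots,x_n$. For $u\in U_j$, let $h_u(s)$ be the weight of the $u$–$t$ path labeled $s$, or $\infty$ if there is none. Let $e(u)$ be the least weight of an $r$–$u$ path. The *gap* between nodes of the same layer is

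$$g(u,v)=\min\big\{\min\{h_u(s),h_v(s)\}\ \big|\ h_u(s)\ne h_v(s)\big\},$$

with $g(u,v)=\infty$ when $h_u=h_v$.

Write $[y]_\delta=y$ if $y\le\delta$ and $[y]_\delta=\infty$ otherwise, and apply this pointwise to functions. Two facts follow directly from the definitions:

$$\big[\gamma+[y]_\delta\big]_\delta=[\gamma+y]_\delta\quad\text{for }\gamma\ge0, \tag{1}$$

$$[\omega+h_u]_\delta=[\omega+h_v]_\delta\iff \omega+g(u,v)>\delta\quad\text{for }\omega\in\mathbb R. \tag{2}$$

## 4 Weakly Sound Decision Diagrams

A diagram $D$ is *weakly sound* for $\delta$ if

$$[w_D(x)]_\delta=[F(x)]_\delta\quad\text{for all }x\in X.$$

That is, every $\delta$-optimal solution is represented with its true cost, and every other path has weight greater than $\delta$. These other paths are *spurious*. The diagram is *sound* in the sense of [18] if, in addition, each spurious path $x$ has weight $f(x)$. A diagram that is weakly sound for $\Delta$ is weakly sound for every $\delta\in[0,\Delta]$.

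Weights are *canonical* if $\min h_u=0$ at every node $u$, which makes them nonnegative. A weakly sound diagram has $\min h_r=0$. Adding $\min h_v-\min h_u$ to the weight of each arc $(u,v)$ therefore makes the weights canonical without changing $w_D$. This takes linear time.

We now describe the information that any weakly sound diagram must store. Fix $\delta$. A prefix $p$ is *live* if it extends to a $\delta$-optimal solution. Its *profile* is then the function $s\mapsto[F(ps)]_\delta$.

Let $\varphi$ and $\psi$ be functions from the suffixes of one layer to $[0,\delta]\cup\{\infty\}$, each with some finite value. We say that $\psi$ *dominates* $\varphi$ if

$$\varphi=[\gamma+\psi]_\delta\quad\text{for some }\gamma\ge0 .$$

In that case $\gamma=\min\varphi-\min\psi$, and the two functions have the same minimizers. Dominance is transitive by (1), and $\gamma=0$ forces $\varphi=\psi$, so it is a partial order.

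Let $M_j$ be the set of maximal profiles of layer $j$. The sets $M_1$ and $M_{n+1}$ each have one element, whose minimum is 0. For a profile $\varphi$ of layer $j\le n$ and $\alpha\in S_j$, put $\varphi^\alpha(s)=\varphi(\alpha s)$. The label $\alpha$ is *live at* $\varphi$ if $\varphi^\alpha$ has a finite value. Then $\varphi^\alpha$ is a profile of layer $j+1$, and so the set

$$H(\varphi,\alpha)=\{\psi\in M_{j+1}\mid \psi\text{ dominates }\varphi^\alpha\}$$

is nonempty.

**Lemma 1** *Let $D$ be weakly sound for $\delta$, with canonical weights. For each node $u$ with $e(u)\le\delta$, put $\varphi_u=[e(u)+h_u]_\delta$.*

1. *Each $\varphi_u$ is a profile with minimum $e(u)$. Every element of $M_j$ equals $\varphi_u$ for some $u\in U_j$.*
2. *Let $y,v\in U_j$, $e(v)\le\delta$ and $0\le\omega\le\delta$. Then $\varphi_v$ dominates $[\omega+h_y]_\delta$ if and only if $e(v)\le\omega$ and $\omega+g(y,v)>\delta$.*
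3. *A label $\alpha$ is live at $\varphi_u$ if and only if there is an arc $a=(u,y)$ with label $\alpha$ and $e(u)+w(a)\le\delta$. In that case $\varphi_u^\alpha=[e(u)+w(a)+h_y]_\delta$ and $w(a)=\min\varphi_u^\alpha-\min\varphi_u$.*

*Proof* If a prefix $p$ leads to $u$ with weight $\omega$, weak soundness gives $[F(ps)]_\delta=[\omega+h_u(s)]_\delta$ for all $s$. A lightest such prefix thus has profile $\varphi_u$, whose minimum is $e(u)$.

Every live prefix leads to some node $u$ with a weight $\omega\in[e(u),\delta]$. By (1), its profile is $[\omega-e(u)+\varphi_u]_\delta$, which $\varphi_u$ dominates. If that profile is maximal, it equals $\varphi_u$. This proves part 1.

In part 2, the only possible shift is $\gamma=\omega-e(v)$. When it is nonnegative, (1) gives $[\gamma+\varphi_v]_\delta=[\omega+h_v]_\delta$, and (2) applies.

Part 3 follows from $h_u(\alpha s)=w(a)+h_y(s)$ and $\min h_y=0$. If $u$ has no arc labeled $\alpha$, then $\varphi_u^\alpha$ is identically infinite. □

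A *standard diagram* for $\delta$ has layers $M_1,\dots,M_{n+1}$. For each $\varphi\in M_j$ with $j\le n$ and each $\alpha$ live at $\varphi$, it has one arc leaving $\varphi$, with label $\alpha$ and weight $\min\varphi^\alpha-\min\varphi$. The head of this arc may be any element of $H(\varphi,\alpha)$.

**Lemma 2** *Every choice of heads gives a weakly sound diagram with canonical weights. Different choices give diagrams that are not isomorphic as labeled graphs.*

*Proof* We show by backward induction on the layer that every node $\varphi$ satisfies

$$[\min\varphi+h_\varphi]_\delta=\varphi. \tag{3}$$

This is clear in layer $n+1$. In an earlier layer, consider a suffix $\alpha s$. If $\alpha$ is not live at $\varphi$, both sides are infinite at $\alpha s$. Otherwise let $\psi$ be the chosen head, and let $\gamma=\min\varphi^\alpha-\min\psi\ge0$. By (1) and the induction hypothesis,

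$$[\min\varphi+h_\varphi(\alpha s)]_\delta=[\gamma+\min\psi+h_\psi(s)]_\delta=[\gamma+\psi(s)]_\delta=\varphi(\alpha s).$$

This proves (3). It follows that $\min h_\varphi=0$ at every node, and (3) at the root is weak soundness.

For each arc $a=(\varphi,\psi)$ we have $\min\varphi+w(a)\ge\min\psi$. Hence every path from the root to a node $\psi$ has weight $\omega\ge\min\psi$. If the path represents a live prefix, then by (1) and (3) its profile is

$$[\omega+h_\psi]_\delta=[\omega-\min\psi+\psi]_\delta,$$

which $\psi$ dominates. A prefix with a maximal profile $\varphi$ therefore leads to the node $\varphi$, whatever heads are chosen. So all nodes are reachable, and a label-preserving isomorphism between standard diagrams fixes every node. □

## 5 Reduction and the Structure of Minimum Diagrams

Let $D$ be weakly sound for $\delta$, with canonical weights. As in [18], two operations make it smaller.

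To *prune* $D$, delete all arcs $a=(u,y)$ with $e(u)+w(a)>\delta$ and all nodes $u$ with $e(u)>\delta$. Paths of weight at most $\delta$ survive. Each remaining node keeps a lightest path from $r$ and a zero-weight path to $t$. We call $D$ *minimal* if pruning deletes nothing.

For distinct nodes $u,v$ of one layer, we can *reduce $u$ into $v$* if

$$e(u)+g(u,v)>\delta. \tag{4}$$

The arcs entering $u$ are redirected to $v$ with the same labels and weights, and unreachable nodes are deleted. For a solution whose prefix reached $u$ with weight $\omega\ge e(u)$, the weight changes from $\omega+h_u(s)$ to $\omega+h_v(s)$. By (2), weak soundness is preserved exactly when (4) holds. The weights remain canonical because $\min h_u=\min h_v=0$.

**Theorem 1** *Let $f$ be arbitrary, and let $D$ be weakly sound for $\delta$, with canonical weights. The following are equivalent, where comparisons range over all weakly sound diagrams for $\delta$ with the same variable ordering.*

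*(a) $D$ has the fewest nodes and the fewest arcs in every layer.*

*(b) $D$ has the fewest arcs in total.*

*(c) $D$ is minimal, and no node can be reduced into another.*

*(d) $D$ is isomorphic, with its labels and weights, to a standard diagram.*

*Consequently, pruning and reduction in any order end in such a diagram. Up to isomorphism there are exactly $\prod|H(\varphi,\alpha)|$ of them, where the product is over all $j\le n$, $\varphi\in M_j$ and $\alpha$ live at $\varphi$.*

*Proof* Clearly (a) implies (b). A reduction or a nontrivial pruning deletes at least one arc, so (b) implies (c).

Assume (c). By minimality, $\varphi_u$ is defined for every node $u$. If $\varphi_v$ dominated $\varphi_u$ for some $v\ne u$, Lemma 1(2) with $y=u$ and $\omega=e(u)$ would give (4). The profiles $\varphi_u$ for $u\in U_j$ are therefore distinct and pairwise incomparable. They include all of $M_j$ by Lemma 1(1). Since every profile is dominated by a maximal one, $u\mapsto\varphi_u$ is a bijection from $U_j$ to $M_j$.

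By minimality and Lemma 1(3), the arcs leaving $u$ carry exactly the labels live at $\varphi_u$, with the standard weights. For such an arc $a=(u,y)$, put $\omega=e(u)+w(a)$. Then $e(y)\le\omega$ and $g(y,y)=\infty$, so Lemma 1(2) gives $\varphi_y\in H(\varphi_u,\ell(a))$. This proves (d).

Finally, take any weakly sound diagram and give it canonical weights. By Lemma 1(1), its layer $j$ has a separate node for each $\varphi\in M_j$. By Lemma 1(3), this node has an arc for each label live at $\varphi$. Hence (d) implies (a).

The operations terminate because each deletes an arc, and the count follows from Lemma 2. □

We call the diagrams of Theorem 1 *minimum*. When $f$ is separable, their spurious paths automatically have the correct weights.

**Corollary 1** *If $f(x)=\sum_jc_j(x_j)$ on $X$, then every standard diagram is sound. Hence the minimum sound diagrams and the minimum weakly sound diagrams coincide.*

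*Proof* Write $c(\cdot)$ for the cost of a partial assignment. If $\varphi$ is the profile of $p$, then $\varphi(s)=c(p)+c(s)$ whenever this value is finite. All minimizers $s$ of $\varphi$ thus have the same cost $\lambda(\varphi)=c(s)$, and $\min\varphi=c(p)+\lambda(\varphi)$.

Dominance preserves minimizers, so $\lambda(\psi)=\lambda(\varphi^\alpha)$ for $\psi\in H(\varphi,\alpha)$. The corresponding arc has weight $c_j(\alpha)+\lambda(\psi)-\lambda(\varphi)$. Since $\lambda$ vanishes at the root and the terminal, the weights on any path $x$ sum to $f(x)$. □

To recover the theorem of [18], take a minimal sound diagram with arc weights $c_j(\alpha)$ and make the weights canonical. If (4) holds, then $g(u,v)>0$, so $u$ and $v$ have the same cheapest suffixes. Their suffix costs were therefore shifted by the same amount. Condition (4) now says that any suffix belonging to just one of the two nodes is out of tolerance after every prefix of $u$. This is the sound reduction condition of [18]. A minimal diagram that is sound-reduced in their sense thus satisfies (c), and is minimum.

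The choice among minimum diagrams matters even for separable objectives. Let $x_1\in\{0,1,2\}$, $x_2\in\{0,1\}$, and let the last $k\ge1$ variables form a binary vector. Take

$$S=\{(0,0,\mathbf 0),(1,0,\mathbf 0),(2,0,\mathbf 0),(0,1,\mathbf 0)\}\cup\{(1,1,s)\mid s\in\{0,1\}^k\}.$$

Charge 1 for $x_1=2$ and 1 for $x_2=1$, and let $\delta=1$. The profiles of $x_1=0$ and $x_1=1$ are maximal, and each dominates the profile of $x_1=2$. The two possible heads for the arc $x_1=2$ give minimum diagrams with 1 and $2^k$ spurious solutions, respectively. Reduction cannot improve the second diagram, but the algorithm of Section 7 converts it to the first.

## 6 Soundness with Nonseparable Objectives

The 2017 manuscript of [18] states its theorem for a general objective, but separability cannot simply be dropped. Take $f=x_1x_2$ on $S=\{0,1\}^2$, with tolerance 1. A sound diagram needs two middle nodes, because $f(1,1)-f(1,0)\ne f(0,1)-f(0,0)$. These nodes have the same set of suffixes, so they meet the reduction conditions of [18] even in a minimum diagram.

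One might hope to repair this with a better reduction rule. Unless P = NP, no polynomial-time procedure can do so.

**Theorem 2** *Given $f$, a sound diagram for tolerance 1, and an integer $K$, it is NP-hard to decide whether there is a sound diagram with the same ordering and at most $K$ nodes. This holds even when $f$ depends on two variables and is given by a table with values in $\{0,1,2,3\}$. The domains are part of the input.*

*Proof* We reduce from vertex cover [12]. Let $G=(V,E)$ have $\nu$ vertices, at least one edge, and vertex cover number $\kappa$. Put $n=\nu+2$, $S_1=\{0\}\cup E$, $S_2=S_n=\{0\}\cup V$, and $S_j=\{0\}$ for all other $j$. Abbreviate $x$ as $(x_1,x_2,x_n)$, and let

$$S=\{(0,v,0),(0,v,v)\mid v\in V\}\cup\{(\eta,0,0)\mid\eta\in E\},$$

$$f(x)=\mathbb 1(x_1\ne0)+\mathbb 1(x_n\ne0)+\mathbb 1(x_1\in E\text{ and }x_n\in V\setminus x_1).$$

The optimal value is 0, and every element of $S$ is 1-optimal. The branching tree of $S$, with its leaves identified and the values of $f$ on its last arcs, is a sound diagram of polynomial size. We show that the least number of nodes in a sound diagram is $\nu^2+3+\kappa$.

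*Upper bound.* For each $v\in V$, create a chain of $\nu$ nodes in layers $3,\dots,n$, joined by arcs labeled 0. Join its last node to $t$ by arcs labeled 0 and $v$, the second with weight 1. Join $r$ by label 0 to a node $q$, and join $q$ by label $v$ to the start of chain $v$.

Now take a minimum vertex cover $C$. For each $v\in C$, add a node $q_v$ to layer 2 and join it by label 0 to the start of chain $v$. For each edge $\eta$, join $r$ to one $q_v$ with $v\in\eta\cap C$, by an arc with label $\eta$ and weight 1. All other weights are 0. The only spurious paths have the form $(\eta,0,v)$ with $v\in\eta$. They have weight 2, which is their value under $f$. The diagram is sound and has $\nu^2+3+\kappa$ nodes.

*Lower bound.* In any sound diagram, let chain $v$ consist of the nodes of the path $(0,v,0)$ in layers $3,\dots,n$. If chains $u\ne v$ met, the diagram would represent $(0,u,v)$, which is infeasible and has value 1. So the chains contain $\nu^2$ nodes. Likewise, no arc labeled $\eta\in E$ has the same head as the arc from $r$ labeled 0, because $(\eta,v,0)$ is infeasible and has value 1.

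The chains, $r$, $t$, and the head of the arc from $r$ labeled 0 account for $\nu^2+3$ nodes. If some path $(\eta,0,0)$ meets no chain, it contributes at least $\nu\ge\kappa$ more.

Otherwise, from each head $z$ of an arc labeled by an edge, the labels 0 lead to the last node of some chain $v(z)$. For each edge $\eta$ whose arc enters $z$, and $v=v(z)$, the diagram represents $(\eta,0,v)$ with weight

$$f(\eta,0,0)+f(0,v,v)-f(0,v,0)=2.$$

Soundness requires $f(\eta,0,v)=2$, so $v\in\eta$. The vertices $v(z)$ thus cover $G$, and there are at least $\kappa$ nodes $z$. □

Keeping the true costs of spurious solutions can also be expensive in space.

**Theorem 3** *For each $k\ge1$ there is a mixed integer linear program with $2k$ binary variables and one continuous variable, together with a tolerance and an ordering, for which a weakly sound diagram has $2k+1$ nodes and every sound diagram has at least $2^k$ nodes.*

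*Proof* Let $c=(1,2,\dots,2^{k-1},1,2,\dots,2^{k-1})$ and $\delta=2^k-1$. Minimize $cx+y$ subject to $y\ge cx-\delta$ and $y\ge0$. Then $f(x)=cx+\max\{0,cx-\delta\}$. The diagram with one node per layer and arc weights $c_jx_j$ is weakly sound.

Identify the prefixes and suffixes of layer $k+1$ with their linear costs in $\{0,\dots,\delta\}$. Every prefix is live, since it can be completed by the suffix 0. Suppose prefixes $p<q$ reach the same node of a sound diagram. This node has the suffixes 0 and $\delta-p$, because both are within tolerance after $p$. Hence

$$f(q,\delta-p)-f(q,0)=f(p,\delta-p)-f(p,0)=\delta-p.$$

But the left side equals $(\delta-p)+(q-p)$. So the $2^k$ prefixes reach different nodes. □

## 7 Algorithm for All Tolerances

Let $D$ be weakly sound for $\Delta$, with $m$ arcs. We count additions, subtractions, comparisons and memory accesses at unit cost, and take all logarithms to be at least 1. Canonical weights and the values $e(u)$ take $O(m)$ time to compute. We use the fact that, after linear preprocessing of an array, a minimum entry of any subarray can be found in constant time [2].

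The first step replaces the table of pairwise gaps by a sorted list.

**Lemma 3** *In $O(m\log m)$ time one can arrange each layer as a list $u_1,u_2,\dots$ such that*

$$g(u_i,u_k)=\min_{i\le l<k}g(u_l,u_{l+1})\quad\text{for }i<k, \tag{5}$$

*and such that any gap can afterwards be retrieved in constant time.*

*Proof* Let $\Gamma(u)=\{(h_u(s),s)\mid h_u(s)<\infty\}$. Order such pairs first by weight and then by the dictionary order of $s$. If $\Gamma(u)\ne\Gamma(v)$, the least pair in their symmetric difference has weight $g(u,v)$. Say that $u$ *precedes* $v$ if this pair belongs to $\Gamma(u)$. This is the decreasing lexicographic order on the indicator vectors of the sets $\Gamma(u)$. In a lexicographically sorted list, the first position where two vectors differ is the earliest position where some consecutive pair between them differs. Sorting therefore gives (5).

We sort the layers from the bottom up, without forming the sets $\Gamma(u)$. First sort the arcs leaving each node by the *key* $(w(a),\ell(a))$. To compare $u$ with $v$, consider for each label $\alpha$ the least pair in the symmetric difference whose suffix begins with $\alpha$. If either node has an arc labeled $\alpha$, there are two cases.

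(i) Both nodes have such arcs, with the same weight $\omega$ and heads $u',v'$. There is no pair if $g(u',v')=\infty$. Otherwise the pair has weight $\omega+g(u',v')$, and it belongs to $\Gamma(u)$ exactly when $u'$ precedes $v'$.

(ii) Only one node has such an arc, or the two weights differ. Since weights are canonical, the pair has the weight of the only or lighter arc and belongs to the tail of that arc.

Each case takes constant time once the next layer has been processed. The label for which (weight of the pair, $\alpha$) is least determines both $g(u,v)$ and the order of $u$ and $v$.

Scan the two key lists together until they differ or one ends. The matched labels fall under case (i). If keys remain, let $(\omega,\alpha)$ be the least of them. Its label has not been matched, and the other list either lacks $\alpha$ or has it with a larger weight. So $\alpha$ falls under case (ii), with weight $\omega$. Every other unmatched label has only larger keys and can be ignored, because gaps are nonnegative. A comparison thus takes time proportional to the smaller of the two outdegrees.

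Use merge sort, and charge each comparison to the node that it moves to the output. Each node is charged $O(\log m)$ times, so the total time is $O(m\log m)$. Comparing consecutive nodes takes $O(m)$ further time over all layers. By (5), any other gap is then a subarray minimum. □

The second step finds the tolerance at which each node becomes necessary. Rank the nodes of each layer by nondecreasing $e(u)$, breaking ties arbitrarily. Call $v$ *senior* to $u$ if it has the earlier rank. Define

$$\tau(u)=e(u)+\max\big(\{0\}\cup\{g(u,v)\mid v\text{ senior to }u\}\big),\qquad K_j(\delta)=\{u\in U_j\mid\tau(u)\le\delta\}.$$

The thresholds $\tau(u)$ do not depend on $\delta$. In the next lemma, $\varphi_u$, $M_j$ and $H$ refer to the tolerance $\delta$.

**Lemma 4** *Let $0\le\delta\le\Delta$. The map $u\mapsto\varphi_u$ is a bijection from $K_j(\delta)$ to $M_j$. Suppose further that $u\in K_j(\delta)$ has an arc $a=(u,y)$ with $e(u)+w(a)\le\delta$, and that $v\in K_{j+1}(\delta)$. Then $\varphi_v\in H(\varphi_u,\ell(a))$ if and only if*

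$$e(u)+w(a)+g(y,v)>\delta. \tag{6}$$

*Proof* By Lemma 1(2), $u\in K_j(\delta)$ exactly when $e(u)\le\delta$ and $\varphi_u$ is dominated by no $\varphi_v$ with $v$ senior to $u$. In particular, the map is injective. Each $\psi\in M_j$ equals $\varphi_u$ for some $u$, by Lemma 1(1). Since $\psi$ is maximal, the most senior such $u$ lies in $K_j(\delta)$.

Conversely, suppose $\varphi_u$ is not maximal. It is then strictly dominated by a maximal profile $\varphi_v$. The shift is positive, so $e(v)<e(u)$ and $u\notin K_j(\delta)$. This proves the first claim.

Now put $\omega=e(u)+w(a)$. By parts 2 and 3 of Lemma 1, $\varphi_v\in H(\varphi_u,\ell(a))$ exactly when (6) holds and $e(v)\le\omega$. The second condition follows from the first. For if $e(v)>\omega\ge e(y)$, then $y$ is senior to $v$, and (6) gives $\tau(v)\ge e(v)+g(y,v)>\delta$, contrary to $v\in K_{j+1}(\delta)$. □

Algorithm 1 combines these steps with a recursion that selects the heads.

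**Algorithm 1** Minimum diagrams with the fewest spurious solutions

```
procedure Preprocess(D)
    make the weights canonical and compute e(u) for all nodes u
    sort the arcs and layers as in Lemma 3
    compute τ(u) for all u, and keep a copy of each layer sorted by τ

procedure Extract(δ)
    N(t) ← 1
    for j = n → 1 do
        for all u ∈ K_j(δ) do
            N(u) ← 0
            for all arcs a = (u,y) with e(u) + w(a) ≤ δ do
                choose v ∈ K_{j+1}(δ) satisfying (6) with least N(v)
                output an arc (u,v) with label ℓ(a) and weight w(a)
                N(u) ← N(u) + N(v)
```

**Theorem 4** *Let $f$ be arbitrary, and let $D$ be weakly sound for $\Delta$, with $m$ arcs. Preprocessing takes $O(m\log m)$ unit-cost operations. For any $\delta\in[0,\Delta]$, extraction returns a minimum weakly sound diagram for $\delta$ that has the fewest spurious solutions among all minimum diagrams. It takes $O(m_\delta\log m_\delta)$ operations, where $m_\delta\le m$ is the number of arcs returned.*

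*Proof* By Lemma 1(3) and Lemma 4, the choices of heads satisfying (6) produce exactly the standard diagrams. By Theorem 1, these are all the minimum diagrams.

Backward induction shows that every standard diagram has at least $N(u)$ paths from $u$ to $t$, and that the output has exactly $N(u)$. The output therefore has the fewest $r$–$t$ paths. All the diagrams contain the same $\delta$-optimal solutions, so it has the fewest spurious ones.

By (5), the largest gap from $u$ to a senior node is attained at the nearest senior node on its left or right in the list of Lemma 3. These neighbors can be found by inserting list positions into a balanced search tree in order of seniority. Preprocessing thus takes $O(m\log m)$ time.

During extraction, $K_j(\delta)$ is an initial segment of the layer sorted by $\tau$, and the retained arcs of a node are an initial segment of its key list. They are read in $O(m_\delta)$ total time, because every retained node other than $t$ has a retained arc. Sort each $K_{j+1}(\delta)$ by position in the list of Lemma 3. By (5), $g(y,v)$ is nonincreasing as $v$ moves away from $y$ in either direction. The nodes satisfying (6) therefore form an interval, which binary search locates in $O(\log m_\delta)$ time. A subarray minimum query on the values $N(v)$ then selects the head. □

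The minimum diagrams for different tolerances can thus be drawn on nested sets of nodes. Node $u$ appears at tolerance $\tau(u)$, and an arc $a$ leaving it appears at $\max\{\tau(u),e(u)+w(a)\}$. Only the head of the arc may change afterwards. Sorting these numbers gives the minimum size as a function of $\delta$ on all of $[0,\Delta]$ in $O(m\log m)$ time.

For general real objectives, the logarithmic factor is needed even at a single tolerance.

**Theorem 5** *For arbitrary real objectives, an algebraic computation tree that finds the minimum number of nodes from the weights of a weakly sound diagram with $m$ arcs has depth $\Omega(m\log m)$ in the worst case.*

*Proof* Ben-Or [1] showed that an algebraic computation tree deciding membership in a subset of $\mathbb R^k$ with $C$ connected components has depth $\Omega(\log C)-O(k)$. The points $y\in(0,1)^k$ with distinct coordinates form a set with $k!$ components.

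Given $y\in(0,1)^k$, let $S=\{1,\dots,k\}\times\{0,1\}$, $f(i,x_2)=y_ix_2$ and $\delta=1$. The branching tree, with its leaves identified, is a weakly sound diagram with $3k$ arcs. The profiles of layer 2 are the vectors $(0,y_i)$, and all are maximal because their minimum is 0. The minimum diagram has $k+2$ nodes exactly when the $y_i$ are distinct. □

## 8 Postoptimality Analysis

Consider a mixed integer program with bounded integer variables and a finite optimal value,

$$\min\{cx+dy\mid Ax+By\ge b,\ x\in X,\ y\ge0\}.$$

It has the form (P), with $f(x)=cx+\min\{dy\mid By\ge b-Ax,\ y\ge0\}$ and $S$ the set of $x$ for which this linear program is feasible. Paths represent the integer variables, as suggested in [18]. Theorems 1 and 4 apply to any weakly sound starting diagram, such as a branching tree of the $\Delta$-optimal assignments with their values on its last arcs.

Any query that concerns only paths of weight at most $\Delta$ has the same answer in a weakly sound diagram as in a sound one. This covers listing the $\delta$-optimal assignments for $\delta\le\Delta$, finding the values a variable takes in them, and doing either after fixing other integer variables. Their costs can be read from the diagram without solving a linear program.

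Perturbations of the objective can be handled as well. Suppose a separable term $\sum_jc'_j(x_j)$ is added, whose values on $X$ lie in an interval of length $\rho\le\Delta$. Add $c'_j(\alpha)$ to each arc that leaves layer $j$ with label $\alpha$. The result is weakly sound for the new problem with tolerance $\Delta-\rho$.

To see this, translate the interval to $[0,\rho]$. The new optimal value is at most $\rho$, so the new cost threshold is at most $\Delta$. Previously $\Delta$-optimal solutions have the correct new weight. All other solutions still have both weight and cost above $\Delta$, with infeasibility counted as infinite cost. Theorem 4 then restores minimum size.

## 9 Conclusion

For a fixed variable ordering, the minimality theorem for sound reduction extends to every objective once spurious paths are only required to exceed the cost threshold. Without this change, minimization is NP-hard. With it, the minimum diagrams form an explicit product of independent choices, and one near-linear computation on a starting diagram gives access to the most accurate of them at every lower tolerance. For separable objectives, the classification and the algorithm apply under the original definition of soundness.

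The running times assume that a starting diagram is available, and that diagram may be much larger than the result. We have not tested the algorithm computationally. A natural next step is to run it periodically within a mixed integer branch-and-bound search and measure how small it keeps the intermediate diagrams.
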